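\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tt}{\tilde{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Minimal Learning Coefficient for Retrieval in a Partially Annealed Neural Network Model with Finitely Many Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much synaptic noise can be compensated by Hebbian learning in the partially annealed Hopfield model of Uezu, Abe, Miyoshi and Okada. We treat the stationary state for infinitely slow synapses, a fixed number of random patterns and $N\to\infty$ neurons. Let $J$ be the strength of the Hopfield bias, $\mu$ the synaptic decay rate and $\Tt$ the noise temperature. Suppose $\Tt>\mu J^2$, so that there is no retrieval without learning. We prove that the infimum $\eps_*$ of the positive learning coefficients which give retrieval at some neuron temperature satisfies $\Delta/\sqrt2\le\eps_*\le2\Delta$, where $\Delta=(\Tt^2/J^2-\mu\Tt)^{1/2}$. Thus weak learning raises the tolerable noise only at second order. For strong noise, we prove $\eps_*=\Tt/J-\exp\{-\Tt/(2\mu J^2)+O(\ln\Tt)\}$. Replica symmetry is not assumed. Further, for positive learning coefficients below our lower bound, the saddle point equations have no retrieval or mixed solution, stable or unstable, at any neuron temperature.
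\end{abstract}

\section{Introduction}

This paper concerns a network of fast neurons and slow, noisy synapses, and asks how strong Hebbian learning has to be to overcome the noise. The stationary state of such a system is described by a finite replica number $n$, a situation known as partial annealing. It has been studied for slow interactions \cite{PCS,PS} and for slow patterns \cite{DFM,Alb}.

Uezu, Abe, Miyoshi and Okada \cite{UAMO} biased the interactions towards a Hopfield matrix and gave the Hebbian term a coefficient $\eps$. Their replica symmetric (RS) analysis shows that large $\eps$ widens the retrieval region, and restores retrieval at a noise level where only a spin glass is found for small $\eps$. They also observed that small $\eps$ does not seem to help. An RS calculation cannot say where the limit of this improvement lies, because replica symmetry breaks at small $n$ \cite{Kondor}, and $n$ tends to zero with the neuron temperature for every $\eps$.

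We locate the limit for a fixed number of patterns and $\eps>0$. Let $\eps_*$ be the infimum of the coefficients for which the stationary state retrieves at some neuron temperature. With the notation of section 2, we prove for all $\Tt>\mu J^2$ that
\begin{equation}\label{main1}
\frac{\Delta}{\sqrt2}\le\eps_*\le2\Delta,\qquad
\Delta=\sqrt{\Tt^2/J^2-\mu\Tt},
\end{equation}
and, as $\Tt\to\infty$ with $\mu$ and $J$ fixed, that
\begin{equation}\label{main2}
\eps_*=\frac{\Tt}{J}-\exp\Big\{-\frac{\Tt}{2\mu J^2}+O(\ln\Tt)\Big\}.
\end{equation}

The closest earlier results concern the Sherrington--Kirkpatrick model. The case of one pattern and $\eps=0$ is that model with a ferromagnetic interaction \cite{Nish,Chen14}. Its phase boundary was obtained by Pei \cite{Pei1} from the zero-field susceptibility, and we use the same reduction. For $0<n<1$ we rely on the Parisi formula for fractional moments \cite{Tal,CGK}. The behaviour of this formula as $n\to0$ has been analyzed in \cite{AL,Pei2}, in connection with fluctuations and upper deviations of the free energy. Here both $n$ and the temperature are arbitrary. Our main contribution is a set of explicit bounds on the susceptibility which hold uniformly in the temperature, together with choices of temperature at which they are nearly attained. One ingredient is a shape inequality for the Parisi equation, proved by the maximum principle method of Ellis and Newman \cite{EN} and Lopatto \cite{Lop}.

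Section 2 sets up the model and gives an exact criterion for retrieval when $n<1$. The lower bounds on $\eps_*$ are proved in section 3, and the upper bounds in section 4. Section 5 discusses the results. Two technical proofs are placed in the appendices.

\section{Formulation}

\subsection{Model}

The neurons $\sigma_i=\pm1$, $i=1,\dots,N$, are in equilibrium at temperature $T$ with the Hamiltonian $-\sum_{i<j}J_{ij}\sigma_i\sigma_j$. We write $\langle\cdot\rangle$ for this average. As in \cite{UAMO}, the interactions obey
\[
\tau\frac{dJ_{ij}}{dt}=\frac{\eps}{N}\langle\sigma_i\sigma_j\rangle
+\frac{K}{N\sqrt p}\sum_{\nu=1}^p\xi_i^\nu\xi_j^\nu-\mu J_{ij}
+\sqrt{\frac{\tau}{N}}\,\eta_{ij}(t),\qquad i<j,
\]
where the $\eta_{ij}$ are independent white noises with covariance $2\Tt\delta(t-t')$. All parameters are positive, and $J=K/(\mu\sqrt p)$.

The number $p$ is fixed. We assume that the empirical distribution of the vectors $\xi_i=(\xi_i^1,\dots,\xi_i^p)$ tends to the uniform distribution on $\{\pm1\}^p$, as it does almost surely for independent unbiased patterns. The uniform average is denoted by $[\cdot]_\xi$, and the overlap vector is $m=N^{-1}\sum_i\sigma_i\xi_i$.

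We use the dimensionless parameters
\begin{equation}\label{units}
b=\frac1T\sqrt{\frac{\Tt}{\mu}},\qquad
y=\frac{\eps}{\sqrt{\mu\Tt}},\qquad
\lambda=J\sqrt{\frac{\mu}{\Tt}},\qquad
n=\frac yb=\frac{\eps T}{\Tt}.
\end{equation}
Note that $y$ and $\lambda$ do not depend on $T$. The stationary density of the $J_{ij}$ is a Gaussian density, with means $(J/N)\,\xi_i\cdot\xi_j$ and variances $\Tt/(\mu N)$, weighted by the $n$th power of the partition function \cite[section 2.1]{UAMO}.

Let $H_0(\sigma)=N^{-1/2}\sum_{i<j}g_{ij}\sigma_i\sigma_j$ with independent standard Gaussian $g_{ij}$. For a set $A$ of configurations and $\mathbf h\in\mathbb R^N$, put
\[
Z_A=\sum_{\sigma\in A}e^{b(H_0(\sigma)+\lambda N|m|^2/2)},\qquad
Z_0(\mathbf h)=\sum_\sigma e^{b(H_0(\sigma)+\mathbf h\cdot\sigma)},
\]
and write $Z$ for $Z_A$ when $A=\{\pm1\}^N$. The stationary law of the neurons is
\begin{equation}\label{law}
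\Prob(A)=\frac{\E Z^{n-1}Z_A}{\E Z^n}
\le\Big(\frac{\E Z_A^n}{\E Z^n}\Big)^{\min(1,1/n)}.
\end{equation}
The inequality follows from $Z_A\le Z$ if $n\le1$, and from H\"older's inequality otherwise.

We say that the network \emph{retrieves} if $m$ does not tend to $0$ in probability as $N\to\infty$, and define
\[
\eps_*=\inf\{\eps>0:\text{ the network retrieves at some }T>0\}.
\]

For $x\in\mathbb R^p$, let $h_i=\lambda x\cdot\xi_i$ and $A=\{|m-x|\le\delta\}$. The identity $|m|^2=2x\cdot m-|x|^2+|m-x|^2$ gives
\begin{equation}\label{linear}
Z\ge e^{-b\lambda N|x|^2/2}Z_0(\mathbf h),\qquad
Z_A\le e^{b\lambda N(\delta^2-|x|^2)/2}Z_0(\mathbf h).
\end{equation}

\subsection{Free Energy}

In this subsection $n<1$, that is, $y<b$. An \emph{order parameter} is a function $\gamma(t)=y+(b-y)\zeta([0,t])$, where $\zeta$ is a probability measure on $[0,1]$. Let $\Phi=\Phi_\gamma$ solve
\[
\Phi_t+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\qquad
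\Phi(1,x)=b^{-1}\ln(2\cosh bx).
\]
We define
\[
u=\Phi_x,\qquad a=\Phi_{xx},\qquad \chi=a(0,0),\qquad
\cP_h(\gamma)=\Phi(0,h)-\frac12\int_0^1t\gamma(t)\,dt.
\]
Let $dX_t=\gamma(t)u(t,X_t)\,dt+dB_t$, where $X_0=0$ and $B$ is a Brownian motion. Put $U_t=u(t,X_t)$, $A_t=a(t,X_t)$ and $Q(t)=\E U_t^2$. We use the following known facts.

\begin{enumerate}
\item[(F1)] (\cite{Tal}, \cite[Theorem 2.1]{CGK}.) For $h\in\mathbb R$,
\[
f(h):=\lim_{N\to\infty}\frac1{yN}\ln\E Z_0(h,\dots,h)^n=\min_\gamma\cP_h(\gamma),
\]
and the minimizer $\gamma_h$ is unique.

\item[(F2)] (\cite{AC}; see also \cite[section 2]{Lop}.) The function $\Phi$ is even in $x$, with $|u|<1$ and $a>0$. Its $x$-derivatives of each positive order are continuous, and bounded uniformly in $\zeta$. Weak convergence of $\zeta$ implies uniform convergence of $\Phi$ and of these derivatives. Moreover $dU_t=A_t\,dB_t$, and
\begin{equation}\label{ito}
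Q'(t)=\E A_t^2,\qquad \E A_t=\chi-\int_0^t\gamma(s)Q'(s)\,ds.
\end{equation}

\item[(F3)] (\cite{Chen17,JT}.) The derivative of $\cP_0$ at $\gamma$ in the direction of another order parameter $\hat\gamma$ is $\frac12\int_0^1(\hat\gamma-\gamma)(Q(t)-t)\,dt$.
\end{enumerate}

We denote by $\zeta_0$ and $\chi_0$ the measure and the susceptibility $\chi$ of $\gamma_0$. By (F3), each point of $\supp\zeta_0$ minimizes $r\mapsto\int_r^1(Q(t)-t)\,dt$ on $[0,1]$. Since $Q(0)=0$, $Q'(0)=\chi_0^2$ and $Q(1)<1$, we obtain
\begin{equation}\label{opt}
Q(q)=q<1\quad(q\in\supp\zeta_0),\qquad
\chi_0\le1\quad\text{if }0\in\supp\zeta_0.
\end{equation}

We also need Guerra's bound with site-dependent fields, whose standard proof is recalled in appendix B. For every $\gamma$,
\begin{equation}\label{guerra}
\frac1y\ln\E Z_0(\mathbf h)^n\le\sum_i\Phi_\gamma(0,h_i)-\frac N2\int_0^1t\gamma(t)\,dt.
\end{equation}

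The next lemma, proved in appendix A, quantifies the saturation of a binary neuron.

\begin{lemma}\label{shape}
For every order parameter, $t\in[0,1]$ and $x\ge0$,
\begin{gather}
y(1-u^2)\le a\le b(1-u^2),\label{s1}\\
-2bua\le a_x\le-\frac32\,\frac{ua^2}{1-u^2}.\label{s2}
\end{gather}
\end{lemma}

In particular, $u(t,\cdot)$ is strictly concave on $[0,\infty)$, and $\tanh yx\le u\le\tanh bx$ there. Dividing \eqref{s2} by $x$ and letting $x\to0$ gives
\begin{equation}\label{fourth}
a_{xx}(0,0)\le-\tfrac32\chi^3.
\end{equation}
It is essential below that the constant in \eqref{fourth} does not depend on $b$.

\subsection{Saddle Point Equations (SPEs)}

Let $Dz$ be the standard Gaussian measure. Put $\Xi=b(\sqrt q\,z+h)$ with $h=\lambda m\cdot\xi$, and let a bar denote the average with weight proportional to $Dz\cosh^n\Xi$. In our units, the RS equations of \cite{UAMO} are
\begin{equation}\label{spe}
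m=\big[\xi\,\overline{\tanh\Xi}\,\big]_\xi,\qquad
q=\big[\,\overline{\tanh^2\Xi}\,\big]_\xi.
\end{equation}
Hopfield attractors and mixed states are solutions with $m\ne0$.

For $n<1$ we also consider these equations for an arbitrary $\zeta$, with $q=\min\supp\zeta$, with $\cosh^n\Xi$ replaced by $e^{y\Phi(q,\sqrt qz+h)}$, and with $\tanh\Xi$ replaced by $u(q,\sqrt qz+h)$. They are then the equations for $m$ and for the smallest overlap at any level of replica symmetry breaking (RSB). The choice $\zeta=\delta_q$ gives back \eqref{spe}.

\subsection{Phase Transition}

Let $e_1,\dots,e_p$ be the coordinate vectors of $\mathbb R^p$.

\begin{proposition}\label{crit}
Let $n<1$. The function $F(r)=f(\lambda r)-\lambda r^2/2$ has a unique maximizer $m_*$ on $[0,\infty)$, and $m_*>0$ if and only if $\lambda\chi_0>1$. The probability that $m$ lies outside any fixed neighbourhood of $\{\pm m_*e_\nu:1\le\nu\le p\}$ is exponentially small in $N$.
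\end{proposition}

\begin{proof}
By Lemma \ref{shape}, $u(0,h)/h$ strictly decreases for $h>0$, so $\Phi_\gamma(0,h)$ is a strictly concave function of $h^2$. The same holds for $f$, since the minimum in (F1) is attained. Also $f(h)\le f(0)+|h|$. Hence $m_*$ exists and is unique.

Next, by minimality,
\[
\Phi_{\gamma_h}(0,h)-\Phi_{\gamma_h}(0,0)\le f(h)-f(0)
\le\Phi_{\gamma_0}(0,h)-\Phi_{\gamma_0}(0,0).
\]
Compactness and uniqueness imply $\gamma_h\to\gamma_0$ as $h\to0$. By (F2), $f(h)-f(0)=(\chi_0+o(1))h^2/2$. Thus $F$, a strictly concave function of $r^2$, has slope $\lambda(\lambda\chi_0-1)/2$ at the origin. This proves the criterion.

Take $x=m_*e_1$ in the first inequality of \eqref{linear}. The gauge transformation $\sigma_i\to\xi_i^1\sigma_i$ and (F1) give $\liminf(yN)^{-1}\ln\E Z^n\ge F(m_*)$. For general $x$, the second inequality and \eqref{guerra} with $\gamma=\gamma_{\lambda|x|}$ give
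\[
\limsup_{N\to\infty}\frac{\ln\E Z_A^n}{yN}
\le\big[\cP_{\lambda x\cdot\xi}(\gamma)\big]_\xi-\frac{\lambda|x|^2}{2}+\frac{\lambda\delta^2}{2}.
\]
Since $[(x\cdot\xi)^2]_\xi=|x|^2$, Jensen's inequality bounds the first two terms by $F(|x|)$. The bound is strict unless $|x\cdot\xi|$ is constant, that is, unless $x$ has at most one nonzero coordinate. By \eqref{law}, every $x\notin\{\pm m_*e_\nu\}$ therefore has a neighbourhood of exponentially small probability. Compactness of $[-1,1]^p$ completes the proof.
\end{proof}

\section{Lower bound on the learning coefficient}

\begin{theorem}\label{lower}
Let $p$ be fixed, $\Tt>\mu J^2$, and
\begin{equation}\label{hyp}
0<\eps<\max\Big\{\frac{\Delta}{\sqrt2},\ \ \frac{\Tt}{J}-\mu J,\ \
\frac{\Tt}{J}-9\sqrt{\mu\Tt}\,e^{-\Tt/(2\mu J^2)}\Big\}.
\end{equation}
Then the following hold at every $T>0$.
\begin{enumerate}
\item[(i)] For each $\delta>0$, $\Prob(|m|\ge\delta)$ is exponentially small in $N$.
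\item[(ii)] The SPEs \eqref{spe} have no solution with $m\ne0$. For $n<1$ the same holds for their RSB form, whatever $\zeta$ is.
\end{enumerate}
\end{theorem}

The proof rests on the following estimate, which uses self-consistency at only one point.

\begin{lemma}\label{sus}
Let $\gamma$ be an order parameter equal to $y$ on $[0,t)$, where $0<t\le1$, and suppose that $Q(t)\le t$. Then
\begin{equation}\label{three}
\chi^2\le1+y\chi,\qquad \chi^2\le1+2y^2,\qquad \chi\le y+3e^{-y^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the distribution of the local field.} On $[0,t]$ the function $e^{y\Phi}$ solves the backward heat equation. Hence $X=X_t$ has density proportional to $\exp\{y\Phi(t,x)-x^2/(2t)\}$, and
\[
\ln\E e^{\theta X}=\tfrac12\theta^2t+y\Phi(0,\theta t)-y\Phi(0,0).
\]
Put $M_k=\E X^k$ and $w=yt\chi$. Reading off the second and fourth cumulants and using \eqref{fourth}, we get
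\begin{equation}\label{cum}
M_2=t(1+w),\qquad 3M_2^2-M_4\ge\tfrac32yt^4\chi^3.
\end{equation}
Let $\rho(x)=x/t-yu(t,x)$. Integration by parts gives $\E\rho(X)g(X)=\E g'(X)$ whenever $g$ and $g'$ grow at most polynomially. By \eqref{ito}, $\E A_t=\chi-yQ(t)$. Therefore
\begin{equation}\label{fisher}
\E\rho^2=\E\rho'=\frac1t-y\chi+y^2Q(t)\le\frac1t\Big(1-w+\frac{w^2}{\chi^2}\Big).
\end{equation}

\emph{Step 2: a lower bound on the Fisher information $\E\rho^2$.} We project $\rho$ on $X$ and on the orthogonal polynomial $P=X^3-(M_4/M_2)X$. This is a classical refinement of the Cram\'er--Rao inequality \cite{Jar}.

By concavity of $u$, the ratio $\rho(x)/x$ increases with $|x|$. Chebyshev's association inequality with weight $x^4$ gives $M_4\,\E\rho X^5\ge M_6\,\E\rho X^3$, that is, $5M_4^2\ge3M_2M_6$. Hence
\[
\E P^2=M_6-\frac{M_4^2}{M_2}\le\frac{2M_4^2}{3M_2}\le6M_2^3.
\]
Since $\E\rho X=1$ and $\E\rho P=(3M_2^2-M_4)/M_2$, Bessel's inequality and \eqref{cum} yield
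\[
M_2\,\E\rho^2\ge1+\frac{(3M_2^2-M_4)^2}{6M_2^4}
\ge1+\frac{3w^4\chi^2}{8y^2(1+w)^4}.
\]
Comparing this with \eqref{fisher}, we arrive at
\begin{equation}\label{key}
\chi^2+\frac{3w^2\chi^4}{8y^2(1+w)^4}\le1+w,\qquad 0<w\le y\chi.
\end{equation}
Dropping the second term gives the first inequality of \eqref{three}.

\emph{Step 3: the second inequality.} Suppose that $d=\chi^2-1>2y^2$. Then \eqref{key} implies
\begin{equation}\label{contra}
\frac{d(w-d)}{(1+d)^2}>\frac{3w^2}{4(1+w)^4}.
\end{equation}
As a quadratic function of $d/(1+d)$, the left side has maximum $w^2/\{4(1+w)\}$. Hence $(1+w)^3>3$, so $w>0.44$.

On the other hand, $w^2\le y^2\chi^2<d(1+d)/2\le(1+3d)^2/16$. Thus $0<w-d<(1-d)/4$, which forces $d<1$ and $w<1$. The left side of \eqref{contra} is then at most $d(1-d)/\{4(1+d)^2\}\le1/32$. The right side increases on $[0,1]$, and at $w=0.44$ it exceeds $0.033>1/32$. This is a contradiction.

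\emph{Step 4: the third inequality.} Let $\psi(x)=e^{y\Phi(t,x)-y\Phi(t,0)}$. By \eqref{s1}, $y\tanh yx\le yu\le ua/(1-u^2)$ for $x\ge0$. Integrating gives
\[
\cosh yx\le\psi(x)\le(1-u^2)^{-1/2}.
\]
The density of $X$ is therefore at most $(2\pi t)^{-1/2}e^{-y^2t/2}(1-u^2)^{-1/2}$. Since $\int a(1-u^2)^{-1/2}dx=\pi$,
\[
\chi=yQ(t)+\E A_t\le y+\sqrt{\frac{\pi}{2t}}\,e^{-y^2t/2}.
\]
If $y^2>2$ and $\chi>y$, then $\chi^2\le1+yt\chi$ gives $t\ge1-y^{-2}\ge1/2$. The last term is then at most $\sqrt{\pi e}\,e^{-y^2/2}<3e^{-y^2/2}$. If $y^2\le2$, the first inequality of \eqref{three} gives $\chi\le y+1<y+3e^{-y^2/2}$. The case $\chi\le y$ is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We first show that $\lambda\chi<1$ for every positive number $\chi$ satisfying \eqref{three}. Note that $\lambda<1$. If $\chi\ge1/\lambda$, the first two inequalities give
\[
y\ge\lambda^{-1}-\lambda,\qquad y\ge\sqrt{(\lambda^{-2}-1)/2}.
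\]
In particular $y^2\ge\lambda^{-2}-2$, and the third inequality gives $y\ge\lambda^{-1}-9e^{-1/(2\lambda^2)}$. Multiplied by $\sqrt{\mu\Tt}$, these three bounds contradict \eqref{hyp}. The number $\chi=y$ satisfies \eqref{three}, so in particular $\lambda y<1$.

(i) Let $n<1$. If $t=\min\supp\zeta_0>0$, then Lemma \ref{sus} applies by \eqref{opt}. If $t=0$, then $\chi_0\le1$. In both cases $\lambda\chi_0<1$, and Proposition \ref{crit} gives the assertion.

Let $n\ge1$, and let $\langle\cdot\rangle_0$ be the Gibbs average associated with $Z_0(0)$. By Jensen's inequality,
\[
\E Z_0(\mathbf h)^n\le\E\,Z_0(0)^n\langle e^{y\mathbf h\cdot\sigma}\rangle_0
=\E Z_0(0)^n\prod_i\cosh yh_i.
\]
The equality holds because gauge symmetry makes the weighted law of $\sigma$ uniform. With $Z\ge Z_0(0)$ and \eqref{linear}, we obtain
\[
\limsup_{N\to\infty}\frac1{yN}\ln\frac{\E Z_A^n}{\E Z^n}
\le\frac\lambda2\big\{(\lambda y-1)|x|^2+\delta^2\big\}.
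\]
For $x\ne0$ this is negative when $\delta$ is small. We conclude by \eqref{law} and compactness.

(ii) Suppose that $m\ne0$, and write $\phi(h)=\overline{\tanh\Xi}$, which is odd in $h$. The first SPE gives $|m|^2=[(m\cdot\xi)\,\phi(\lambda m\cdot\xi)]_\xi$. It is therefore enough to show that $\lambda\sup\phi'<1$.

For $n\ge1$ we have $b\le y$, so
\[
\phi'=b\big(1-\overline{\tanh^2\Xi}\big)+y\big(\overline{\tanh^2\Xi}-\phi^2\big)\le y.
\]
For $n<1$ and any $\zeta$, we have $\phi(h)=u(0,h)$, so $\sup\phi'=\chi$. The second SPE forces $q>0$. In averages of even functions, the field $h$ reweights the law of $X_q$ by $\cosh(hX_q/q)$. Both this factor and $u(q,X_q)^2$ increase with $|X_q|$. Hence the average of $u^2$ in any field is at least $Q(q)$, and the second SPE gives $q\ge Q(q)$. Lemma \ref{sus} now applies, and $\lambda\chi<1$.
\end{proof}

\section{On the sharpness of the lower bound}

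Here we construct temperatures at which the network retrieves.

\begin{theorem}\label{upper}
Let $p$ be fixed and $\Tt>\mu J^2$. In each of the following cases, $m$ concentrates on $\{\pm m_*e_\nu\}$ with $m_*>0$, in the sense of Proposition \ref{crit}.
\begin{enumerate}
\item[(i)] $\eps\ge\Tt/J$, and $T$ is any temperature below $\Tt/\eps$.
\item[(ii)] $\eps\ge2\Delta$, and $T$ is suitably chosen.
\item[(iii)] $\lambda$ is sufficiently small, $\eps=\Tt/J-c_1\lambda^2\sqrt{\mu\Tt}\,e^{-1/(2\lambda^2)}$, and $T$ is given by $b=y+1/y$. Here $c_1>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

Theorems \ref{lower} and \ref{upper} together give \eqref{main1} and \eqref{main2}. The proof does not require us to identify $\zeta_0$. We first bound the fluctuations of the local susceptibility.

\begin{lemma}\label{var}
For every order parameter, with $v=Q(t)$,
\begin{align}
Q'(t)&\le(\chi-yv)^2+2b^2v^2(1-v),\label{v1}\\
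Q'(t)&\le b^2\{(1-v)^2+2v^2(1-v)\}.\label{v2}
\end{align}
Moreover $0<\E A_t\le\chi-yv$.
\end{lemma}

\begin{proof}
The last assertion follows from \eqref{ito} and $\gamma\ge y$. Let $V(t)=\Var(U_t^2)$. By \eqref{s2}, $a^2/(1-u^2)$ decreases with $|x|$. Chebyshev's association inequality with weight $1-u^2$ gives
\[
(1-Q)\,\E U_t^2A_t^2\le\{Q(1-Q)-V\}\,Q'.
\]
By It\^o's formula,
\[
V'=6\,\E U_t^2A_t^2-2QQ'\le\Big(4Q-\frac{6V}{1-Q}\Big)Q'.
\]
The function $2Q^2(1-Q)$ satisfies the reverse differential inequality, and both functions vanish at $t=0$. Hence $V\le2v^2(1-v)$.

By \eqref{s2}, at fixed $t$ the quantity $a$ is a $b$-Lipschitz function of $u^2$. So $\Var A_t\le b^2V$, which proves \eqref{v1}. Finally, $Q'\le b^2\,\E(1-U_t^2)^2$ by \eqref{s1}, which proves \eqref{v2}.
\end{proof}

\begin{lemma}\label{attain}
For all $b>y>0$,
\begin{equation}\label{big}
\chi_0\ge y+(b-y)\,e^{-b^2/2}\int Dz\,\sech bz>y.
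\end{equation}
For every $y>0$ there is $b>y$ such that $\chi_0^2>1+y^2/4$.
\end{lemma}

\begin{proof}
Let $q=\max\supp\zeta_0$. On $[q,1]$ we have $\gamma_0=b$, so $u=\tanh bx$ and $a=b(1-u^2)$. By \eqref{opt} and the last assertion of Lemma \ref{var},
\begin{equation}\label{top}
\chi_0\ge b(1-q)+yq=y+(b-y)(1-q).
\end{equation}
Consider
\[
g(t,x)=e^{-b^2(1-t)/2}\,\sech(bx)\int Dz\,\sech\big(b(x+\sqrt{1-t}\,z)\big).
\]
This function solves $g_t+\frac12g_{xx}+b\tanh(bx)\,g_x=0$, and it is even and decreasing in $|x|$. Since $\gamma_0u\le b\tanh bx$ for $x\ge0$, the process $g(t,X_t)$ is a submartingale. Thus
\[
1-q=1-Q(q)\ge1-Q(1)=\E g(1,X_1)\ge g(0,0),
\]
which proves \eqref{big}.

The second assertion follows from \eqref{big} if $y^2\ge4/3$. Otherwise put
\begin{equation}\label{choice}
c=\sqrt{1+y^2/4},\qquad \eta=\frac yc\in(0,1),\qquad
s=1+\frac{2\eta(1-\eta)}{5-2\eta},\qquad b=sc.
\end{equation}
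Then $b>y$ and $c^{-2}=1-\eta^2/4$. Since $s\le7/6$,
\begin{equation}\label{sbound}
(s^2-1)\big(1-\tfrac25\eta\big)\le\tfrac{13}{15}\eta(1-\eta).
\end{equation}

Suppose that $\chi_0\le c$. Then \eqref{top} gives $q\ge(s-1)/(s-\eta)=2\eta/5$. Regard $Q'$ as a function of $v=Q(t)$. Since $Q(q)=q$, the Cauchy--Schwarz inequality gives
\[
\frac1q\int_0^qQ'\,dv=\frac1q\int_0^qQ'(t)^2\,dt\ge1.
\]
We insert \eqref{v1}, with $c$ in place of $\chi$, and \eqref{v2}. After division by $c^2$ the results are
\begin{gather}
0\le\frac{\eta^2}{4}-\eta q+q^2L,\qquad
L=\frac{\eta^2}{3}+s^2\Big(\frac23-\frac q2\Big),\label{A}\\
1-\frac{\eta^2}{4}\le s^2k(q),\qquad k(q)=1-q+q^2-\frac{q^3}{2}.\label{C}
\end{gather}

\emph{Case $q\ge\eta$.} The function $k$ is decreasing, and $k(\eta)=1-\eta/2-\eta(1-\eta)^2/2\le1-2\eta/5$. By \eqref{sbound},
\[
1-\frac{\eta^2}{4}-s^2k(q)\ge\eta\Big(\frac2{15}-\frac{23}{60}\eta+\frac{\eta^2}{2}\Big)>0,
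\]
since the quadratic has negative discriminant. This contradicts \eqref{C}.

\emph{Case $q=\eta x$ with $2/5\le x\le1$.} We have $\frac23-\frac q2\le\frac23-\frac\eta5\le\frac79(1-\frac25\eta)$. Using \eqref{sbound} and $\frac79\cdot\frac{13}{15}<\frac7{10}$, we find
\[
L\le\frac23+\Big(\frac7{10}-\frac x2\Big)\eta-\frac{11}{30}\eta^2
\le\frac23+\frac{15}{22}\Big(\frac7{10}-\frac x2\Big)^2<1-\frac x4.
\]
The last inequality holds at $x=2/5$ and $x=1$, and between them by convexity. The right side of the inequality in \eqref{A} is therefore strictly less than
\[
\eta^2\Big(\frac14-x+x^2-\frac{x^3}{4}\Big)=-\frac{\eta^2}{4}(1-x)(3x-1-x^2)\le0.
\]
This is again a contradiction. Hence $\chi_0>c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By Proposition \ref{crit}, we need only $b>y$ and $\lambda\chi_0>1$. The hypothesis on $\eps$ reads $\lambda y\ge1$ in (i), and $\lambda^2(1+y^2/4)\ge1$ in (ii). Both cases follow from Lemma \ref{attain}.

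For $y\ge1$ and $b=y+1/y$, we have $b\le2y$, $b^2\le y^2+3$ and $\int Dz\,\sech bz\ge\mathrm{const}/b$. So \eqref{big} gives
\[
\chi_0\ge y+c_1y^{-2}e^{-y^2/2}
\]
with an absolute $c_1>0$. In (iii), $y=\lambda^{-1}-c_1\lambda^2e^{-1/(2\lambda^2)}$, which lies in $[1,\lambda^{-1})$ for small $\lambda$. Since $y^{-2}e^{-y^2/2}$ is decreasing, $\chi_0>\lambda^{-1}$.
\end{proof}

\section{Summary and discussion}

For finitely many patterns, we determined the minimal learning coefficient within a constant factor at every noise level $\Tt>\mu J^2$, and up to an exponentially small error at strong noise. Table \ref{tab} evaluates the bounds for $K=\mu=1$ and $p=3$, the values used in \cite{UAMO}. At their noise level $\Tt=0.4$, no choice of neuron temperature and no level of RSB produces a Hopfield attractor or a mixed state for $0<\eps<0.2$.

\begin{table}[ht]
\centering
\caption{Bounds on $\eps_*$ from Theorem \ref{lower} and Theorem \ref{upper}(i),(ii), rounded outwards. Here $K=\mu=1$ and $p=3$, so $\mu J^2=1/3$.}
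\label{tab}
\medskip
\begin{tabular}{lcccc}
\hline
$\Tt$ & 0.35 & 0.4 & 1 & 5\\
\hline
lower bound & 0.09 & 0.20 & 1.15 & 8.64\\
upper bound & 0.27 & 0.57 & 1.74 & 8.67\\
\hline
\end{tabular}
\end{table}

Theorem \ref{lower} shows that retrieval with $\eps>0$ requires
\[
\Tt\le\mu J^2+\frac{2\eps^2}{\mu}.
\]
By Theorem \ref{upper}, a noise level $\mu J^2+(1-o(1))\,\eps^2/(4\mu)$ can be tolerated as $\eps\to0$. So weak learning does improve the noise tolerance, but only at second order. This is consistent with the observation in \cite{UAMO} that small $\eps$ has no visible benefit.

The reason can be seen in \eqref{key}. The Cram\'er--Rao inequality alone would allow a gain of first order in $\eps$. That gain is removed by the fourth cumulant of the local field, which the saturation of binary neurons keeps large enough at every temperature.

Since $\eps_*/\Delta\to1$ as $\Tt\to\infty$, the factor $1/\sqrt2$ in \eqref{main1} cannot be replaced by a constant larger than $1$. We have not determined the best constants, nor proved that the set of retrieving values of $\eps$ is an interval. Unlearning, an extensive number of patterns, and the time needed to reach the stationary state are not covered by our results.

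\appendix

\section{Proof of Lemma \ref{shape}}

By (F2) it suffices to treat finitely supported $\zeta$. Then $\Phi$ is smooth between the jumps of $\gamma$. Let $\cL=\partial_t+\frac12\partial_x^2+\gamma u\,\partial_x$. Differentiating the equation for $\Phi$ gives
\[
\cL u=0,\qquad \cL a=-\gamma a^2,\qquad \cL a_x=-3\gamma aa_x.
\]
Hence $\cL(a+bu^2)=(b-\gamma)a^2\ge0$ and $\cL(a+yu^2)=(y-\gamma)a^2\le0$. At $t=1$ we have $a+bu^2=b$ and $a+yu^2\ge y$. Taking expectations along the diffusion started from $(t,x)$ proves \eqref{s1}.

The Feynman--Kac formula gives
\[
a(t,x)=\E_{t,x}\,a(1,X_1)e^{I},\qquad
a_x(t,x)=\E_{t,x}\,a_x(1,X_1)e^{3I},
\]
where $I=\int_t^1\gamma(s)a(s,X_s)\,ds\in[0,b^2]$. Since $|a_x|\le2ba$ at $t=1$,
\begin{equation}\label{crude}
|a_x|\le2be^{2b^2}a.
\end{equation}

We use the maximum principle in the following standard form (see \cite[Lemma 2.7]{Lop}), applied successively between the jumps of $\gamma$. Let $S$ be bounded and continuous on $[0,1]\times[0,\infty)$, and smooth between the jumps. Suppose that $\cL S+C_1S_x+C_2S\ge0$ with bounded $C_1,C_2$, and that $S\le0$ at $t=1$ and at $x=0$. Then $S\le0$ everywhere.

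Put
\begin{gather*}
R=\frac{a}{(1-u^2)^{3/4}},\qquad
S=R_x=\frac1{(1-u^2)^{3/4}}\Big(a_x+\frac{3ua^2}{2(1-u^2)}\Big),\\
g_1(u)=\frac{3u}{2(1-u^2)^{1/4}},\qquad
g_2(u)=(1-u^2)^{3/4}g_1'(u)=\frac{3(2-u^2)}{4(1-u^2)^{1/2}}.
\end{gather*}
The function $\Psi=\int_0^u(1-r^2)^{-3/4}dr$ satisfies $\Psi_x=R$ and $\cL\Psi=\frac12g_1R^2$. Differentiating twice in $x$, we obtain
\begin{align*}
\cL R&=-\gamma aR+\tfrac12g_2R^3+g_1RS,\\
\cL S&=g_1RS_x+\Big(\tfrac52g_2R^2+g_1S-3\gamma a\Big)S
+\frac{3u^3aR^3}{8(1-u^2)^{3/2}}+\frac{3\gamma ua^2R}{2(1-u^2)}.
\end{align*}
The last two terms are nonnegative for $x\ge0$. By \eqref{s1} and \eqref{crude}, the functions $S$, $g_1R$, $g_2R^2$ and $g_1S$ are bounded. Since $R$ is even, $S(t,0)=0$. At $t=1$, $R=b(1-u^2)^{1/4}$ decreases on $x\ge0$. Hence $S\le0$, which is the upper bound in \eqref{s2}.

Finally, $Y=(a+bu^2)_x=a_x+2bua$ vanishes at $t=1$ and at $x=0$. For $x\ge0$ it satisfies
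\[
\cL Y+\gamma aY=2(b-\gamma)aa_x\le0.
\]
The maximum principle applied to $-Y$ gives $Y\ge0$, which is the lower bound in \eqref{s2}. \qed

\section{Proof of the bound \eqref{guerra}}

This is Guerra's interpolation \cite{Gue} in the form used in \cite[Lemma 2.3]{CGK}, with deterministic fields. By continuity we may assume that $\gamma/b=x_k$ on $[q_k,q_{k+1})$, where $0=q_0<\dots<q_r=1$ and $n=x_0<\dots<x_{r-1}<1$. Let $(v_\alpha)_{\alpha\in\mathbb N^r}$ be the Ruelle cascade with parameters $x_k$. Put $q_{\alpha\alpha'}=q_k$ if $\alpha$ and $\alpha'$ share exactly $k$ initial coordinates, and let $R=\sigma\cdot\sigma'/N$.

Take independent centred Gaussian fields $H^{(j)}(\sigma)$ for $j\in\mathbb N$, $z_i(\alpha)$ for $i\le N$, and $z(\alpha)$. Their covariances are $NR^2/2$, $q_{\alpha\alpha'}$ and $Nq_{\alpha\alpha'}^2/2$, respectively. Set
\[
\varphi(s)=\E\ln\sum_{\alpha,\sigma}v_\alpha\exp b\Big\{\sqrt s\,\big(H^{(\alpha_1)}(\sigma)+z(\alpha)\big)
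+\sum_i\big(\sqrt{1-s}\,z_i(\alpha)+h_i\big)\sigma_i\Big\}.
\]
Since $q_{\alpha\alpha'}=0$ when $\alpha_1\ne\alpha_1'$, Gaussian integration by parts gives
\[
\varphi'(s)=-\frac{b^2N}{4}\,\E\big\langle\mathbf 1_{\{\alpha_1=\alpha_1'\}}(R-q_{\alpha\alpha'})^2\big\rangle_s\le0,
\]
where $\langle\cdot\rangle_s$ is the interpolating Gibbs average. The field $H^{(j)}$ has the law of $H_0$ plus an independent constant of variance $1/2$. The cascade recursion \cite[Theorem 2.9]{Pan} therefore gives
\[
\varphi(0)=b\sum_i\Phi(0,h_i),\qquad
\varphi(1)=\frac1n\ln\E Z_0(\mathbf h)^n+\frac{nb^2}{4}+\frac{bN}{2}\int_0^1t\gamma(t)\,dt.
\]
Now \eqref{guerra} follows from $\varphi(1)\le\varphi(0)$. \qed

\end{document}
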